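# Solving $\ell_1$-regularized least squares with an $s$-sparse minimizer in $O(s\log(n/\varepsilon))$ randomized evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Derivative-free conjugate gradient methods recover sparse signals by evaluating a mapping $F$ whose zeros correspond to the minimizers of an $\ell_1$-regularized least squares problem with an $m\times n$ matrix. We ask how many evaluations are needed when a minimizer has at most $s$ nonzero entries and the matrix is arbitrary. Given a bound on the $\ell_1$-norm of that minimizer, a randomized algorithm reaches normalized objective error $\varepsilon$ with $O(s\log(2n/(s\varepsilon)))$ evaluations. At inverse-polynomial accuracy and for $s\le m\le n$, this is optimal up to the logarithm. At such accuracy, and for $m\le n/4$, every deterministic algorithm needs at least $m-2$ evaluations in the worst case, even for $s=1$. If the matrix and its transpose can be applied separately, $O(s^2\log(en/s))$ randomized products give an exact minimizer. The results count oracle calls in exact arithmetic. The remaining work of our algorithms is exponential in $s$.

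**Keywords:** compressed sensing; sparse signals; derivative-free methods; oracle complexity; randomized algorithms; finite termination

**Mathematics Subject Classification:** 90C25, 90C60, 65K05, 68W20

## 1. Introduction

Sparse solutions of an underdetermined or ill-conditioned system $Ax=h$, with $A\in\mathbb R^{m\times n}$, are commonly sought by solving

$$
\min_{x\in\mathbb R^n} H(x):=\tfrac12\|Ax-h\|^2+\tau\|x\|_1,\qquad \tau>0. \tag{1.1}
$$

Let $g(x)=A^T(Ax-h)$, and let $\mathbf 1$ be the vector of ones. After the splitting $x=\psi^+-\psi^-$ of Figueiredo et al. [2], problem (1.1) becomes the equation [3]

$$
F(\psi):=\min\left\{\begin{pmatrix}\psi^+\\ \psi^-\end{pmatrix},\begin{pmatrix}\tau\mathbf 1+g(x)\\ \tau\mathbf 1-g(x)\end{pmatrix}\right\}=0,\qquad \psi\in\mathbb R^{2n}_+ . \tag{1.2}
$$

Ahmed et al. [1] solve (1.2) by combining a modified Dai–Yuan direction [4] with hyperplane projections [5]. Their convergence analysis gives no bound on the number of evaluations and does not use the sparsity of the solution.

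There is a natural benchmark for that number. If the $s$ nonzero positions of a minimizer and their signs were known, the conjugate gradient (CG) method [6] would solve the resulting quadratic problem in at most $s$ steps, however ill-conditioned it is. We ask whether about $s$ evaluations still suffice when the support is unknown.

The guarantees known to us do not answer this question.

- For general matrices, FISTA [7] has a bound that is polynomial in $1/\varepsilon$. Cutting plane methods [8] have bounds that are logarithmic in $1/\varepsilon$ but proportional to the dimension.
- The homotopy method stops after $s$ steps under an incoherence condition [9], but takes exponentially many steps in the worst case [10].
- The fast linear rates in [11–13] require restricted eigenvalue conditions or random measurements.
- Clarkson's sampling method [14] needs the solutions of all sampled subproblems to be sparse, which does not follow from sparsity of the final solution.

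Two earlier works are closer to ours. The iterative Hessian sketch of Pilanci and Wainwright [15] uses about $s\log n$ random combinations of the rows of $A$ under a restricted eigenvalue condition. Exhaustive search removes that condition easily (Remark 3.8). However, such a sketch applies $A^T$ to arbitrary vectors, whereas $F$ supplies only $A^Th$ and products with $A^TA$. Maiti et al. [16] use randomization to find a unique sparse equilibrium of a zero-sum game from few matrix entries. For linear systems without a sparsity assumption, lower bounds against randomized algorithms appear in [17, 18].

To state our results, let $\bar x$ be a minimizer of (1.1) and put $H^*=H(\bar x)$. Let $R>0$ be a known bound on $\|\bar x\|_1$; any $R\ge\|h\|^2/(2\tau)$ is valid. Let $a$ be the largest column norm of $A$. We call $x$ an *$\varepsilon$-solution* if

$$
H(x)-H^*\le\varepsilon L,\qquad L:=a^2R^2+\tau R. \tag{1.3}
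$$

A vector is *$s$-sparse* if it has at most $s$ nonzero entries. The contributions of this work are the following.

- For every $A$, if $\bar x$ is $s$-sparse, then $O(s\log(2n/(s\varepsilon)))$ evaluations of $F$ give an $\varepsilon$-solution with probability $0.99$ (Theorem 3.5). This follows from a general theorem on quadratic functions with any known convex regularizer (Theorem 3.4).
- If $\bar x$ is $s$-sparse, then $O(s^2\log(en/s))$ products with $A$ and $A^T$ give an exact minimizer with probability $0.99$ (Theorem 3.7).
- For $3\le m\le n/4$ and $\varepsilon\le 1/(10n^5)$, every deterministic algorithm needs at least $m-2$ evaluations or products in the worst case, even when the minimizer is unique and $1$-sparse (Theorem 4.2). Note that $m$ products reveal the whole matrix.
- For $s\le\min\{m,n\}$ and $\varepsilon\le(10s)^{-10}$, randomized algorithms need at least $s-1$ products, and hence at least $(s-1)/2$ evaluations (Theorem 4.3).
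- The general theorem fails if the quadratic is replaced by an arbitrary smooth convex function (Proposition 4.4).

Thus, for $s\le m\le n/4$ and $\varepsilon=(10n)^{-10}$, the randomized evaluation complexity lies between $(s-1)/2$ and $O(s\log n)$, while the deterministic one is at least $m-2$. The deterministic bound covers the method of [1], whatever search direction or line search is used. Throughout, arithmetic is exact and only oracle calls are counted.

Section 2 describes the algorithms, Section 3 analyzes them, and Section 4 proves the lower bounds. Section 5 concludes.

## 2. Motivation and algorithms

We first identify the information contained in $F$.

**Lemma 2.1.** *For every $x\in\mathbb R^n$, one evaluation of $F$ on $\mathbb R^{2n}_+$ determines $g(x)$.*

*Proof.* Take $\psi^\pm=\max\{\pm x,0\}+2\tau\mathbf 1$. If $F_i(\psi)\le\tau$, then $g_i(x)=F_i(\psi)-\tau$. Otherwise $g_i(x)>0$, and so $g_i(x)=\tau-F_{n+i}(\psi)$. □

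Once $g(0)=-A^Th$ is known, each evaluation therefore gives one product with $M=A^TA$. We consider the more general problem

$$
\min_x H(x)=\tfrac12x^TMx+\varphi(x), \tag{2.1}
$$

where $\varphi$ is a known proper convex function, and $M$ is symmetric positive semidefinite and accessible only through products. Up to an additive constant, (1.1) is the case $\varphi(x)=\tau\|x\|_1+g(0)^Tx$.

Suppose that a finite set $Y\subset\operatorname{dom}\varphi$ of candidates contains a good approximation to a minimizer $\bar x$. The gradient at the mean of $Y$ gives a separating hyperplane. Since $Y$ is far from convex, this hyperplane may discard only one candidate. We add a second test, based on the kernel

$$
Q(y,z)=\tfrac12\big(y^TMz+\varphi(y)+\varphi(z)\big).
$$

By optimality of $\bar x$,

$$
\sigma(z):=\bar x^TM(z-\bar x)+\varphi(z)-\varphi(\bar x)\ge0 .
$$

Direct expansion gives

$$
Q(y,z)-H^*=\tfrac12\big[(y-\bar x)^TM(z-\bar x)+\sigma(y)+\sigma(z)\big]. \tag{2.2}
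$$

In particular, with $\|u\|_M^2=u^TMu$,

$$
H(z)-H^*=Q(z,z)-H^*=\tfrac12\|z-\bar x\|_M^2+\sigma(z). \tag{2.3}
$$

The row $Q(\bar x,\cdot)=H^*+\sigma/2$ is bounded below by $H^*$, so its mean controls its mean absolute deviation. A candidate whose row fluctuates too much cannot be the minimizer.

To make this precise, let $\mu$ be a probability distribution on $Y$. Write $\langle\cdot\rangle$ for the average under $\mu$, with a subscript when the variable needs to be named. Define

$$
x=\langle y\rangle,\qquad r(y)=\langle Q(y,z)\rangle_z,\qquad q=\langle r\rangle,
$$

$$
d(y)=q-r(y),\qquad v(y)=\langle|Q(y,z)-r(y)|\rangle_z .
$$

The single product $Mx$ determines

$$
d(y)=\tfrac12\big[(Mx)^T(x-y)+\langle\varphi\rangle-\varphi(y)\big] \tag{2.4}
$$

for all $y$. The condition $d(y)\ge0$ is the usual separation test. To probe all the deviations $v(y)$ at once, we use Indyk's Cauchy sketch [19].

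**Lemma 2.2.** *Let $\xi_z$, $z\in Y$, be independent standard Cauchy variables, and put*

$$
p=\langle\xi_z(z-x)\rangle_z,\qquad X(y)=\tfrac12\Big[y^TMp+\big\langle\xi_z\big(\varphi(z)-\langle\varphi\rangle\big)\big\rangle_z\Big]. \tag{2.5}
$$

*For each $y$, the variable $X(y)$ is distributed as $v(y)\xi$, where $\xi$ is standard Cauchy.*

*Proof.* We have $X(y)=\sum_z\mu(z)\big(Q(y,z)-r(y)\big)\xi_z$. A sum $\sum_z c_z\xi_z$ is distributed as $(\sum_z|c_z|)\xi$. □

Since this test can err, we halve the weight of a rejected candidate, as in the weighted majority algorithm [20]. Constants are not optimized.

**Algorithm 1.** Randomized deviation test

**Input:** A finite set $Y$, positive probabilities $\pi(y)$ for $y\in Y$, and an integer $K$.

**Initialization:** Set $w=\pi$, $C=1000$ and $k=0$.

1. Put $\mu=w/\sum_yw(y)$ and $x_k=\langle y\rangle$. Compute $Mx_k$, $H(x_k)$, and $d$ from (2.4).
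2. If $k=K$, return the point among $x_0,\dots,x_K$ with the smallest value of $H$.
3. Generate two independent copies $X_1,X_2$ of (2.5), using two products with $M$.
4. Halve $w(y)$ for every $y$ such that $\min\{|X_1(y)|,|X_2(y)|\}\ge C\,d(y)$.
5. Increase $k$ by one and return to Step 1.

The second algorithm is for (1.1) with separate access to $A$ and $A^T$. It combines a Hessian sketch [15] with random pivoting among supports.

**Algorithm 2.** Randomized support elimination

**Input:** The data $h$ and $\tau$, an integer $s$, and a matrix $\Pi\in\mathbb R^{p\times m}$.

**Initialization:** Form $\Pi A$ by $p$ products with $A^T$. Let $\mathcal S$ consist of all $s$-element subsets of $\{1,\dots,n\}$.

1. If $\mathcal S$ is empty, report failure. Otherwise draw $J$ uniformly from $\mathcal S$. Obtain the columns indexed by $J$, and compute a minimizer $x$ of $H$ among vectors supported on $J$.
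2. Compute $g(x)$. If $\|g(x)\|_\infty\le\tau$, return $x$.
3. Define
$$
\widehat H(y)=\tfrac12\|Ax-h\|^2+g(x)^T(y-x)+\tfrac12\|\Pi A(y-x)\|^2+\tau\|y\|_1 .
$$
Keep in $\mathcal S$ only the sets that support some $y$ with $\widehat H(y)<H(x)$. Return to Step 1.

## 3. Convergence results

The analysis of Algorithm 1 uses two assumptions.

**Assumption A.** Problem (2.1) has a minimizer $\bar x$, and $\Gamma>0$ satisfies $H(z)-H^*\le\Gamma$ for all $z\in Y$.

**Assumption B.** For a given $\varepsilon\in(0,1]$, some $y^\circ\in Y$ satisfies $H(y^\circ)-H^*\le(\varepsilon/15)^2\Gamma$.

The first lemma shows that the row of $y^\circ$ fluctuates little as long as the mean $x$ is inaccurate.

**Lemma 3.1.** *Let Assumptions A and B hold. If $H(x)-H^*>\varepsilon\Gamma$, then*

$$
d(y^\circ)\ge\tfrac25\varepsilon\Gamma\qquad\text{and}\qquad v(y^\circ)\le3\,d(y^\circ).
$$

*Proof.* Put $\Delta=q-H^*$. Averaging (2.2) gives

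$$
\Delta=\tfrac12\|x-\bar x\|_M^2+\langle\sigma\rangle\ge\langle\sigma\rangle .
$$

Since $\sigma$ is convex, (2.3) also gives $\Delta\ge H(x)-H^*>\varepsilon\Gamma$. By (2.2), (2.3) and the Cauchy–Schwarz inequality, every $z\in Y$ satisfies

$$
\big|Q(y^\circ,z)-H^*-\tfrac12\sigma(z)\big|\le\frac{\varepsilon\Gamma}{15}+\frac12\Big(\frac{\varepsilon}{15}\Big)^2\Gamma\le\frac{\Delta}{10}.
$$

Therefore

$$
d(y^\circ)\ge\Delta-\tfrac12\langle\sigma\rangle-\tfrac1{10}\Delta\ge\tfrac25\Delta .
$$

Because $\sigma\ge0$, we have $\langle|\sigma-\langle\sigma\rangle|\rangle\le2\langle\sigma\rangle$. Hence

$$
v(y^\circ)\le\langle\sigma\rangle+\tfrac15\Delta\le\tfrac65\Delta\le3\,d(y^\circ).\qquad\square
$$

We measure progress by the dispersion of the whole kernel,

$$
D=\min_{\lambda\in\mathbb R}\langle|Q(y,z)-\lambda|\rangle_{y,z}.
$$

Fix a minimizing $\lambda$ and put $b(y)=\langle|Q(y,z)-\lambda|\rangle_z$. Then

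$$
\langle b\rangle=D,\qquad|q-\lambda|\le D,\qquad|d(y)|\le D+b(y). \tag{3.1}
$$

The next lemma is the main step. The candidates that violate the deviation test carry a fixed share of the weight or of the dispersion.

**Lemma 3.2.** *Let $\chi$ be the indicator of the set $\{y\in Y:v(y)\ge C\,d(y)\}$. Then*

$$
\langle\chi\,(D+b)\rangle\ge\frac{D}{C+2}.
$$

*Proof.* If $\chi(y)=0$, then $d(y)>0$ and

$$
\langle|Q(y,z)-q|\rangle_z\le v(y)+d(y)\le(C+1)\,d(y).
$$

If $\chi(y)=1$, we bound the same average by $b(y)+D$, using (3.1). Since $\langle d\rangle=0$, (3.1) also gives

$$
\langle(1-\chi)d\rangle=-\langle\chi d\rangle\le\langle\chi\,(D+b)\rangle .
$$

Consequently,

$$
D\le\langle|Q(y,z)-q|\rangle_{y,z}\le(C+2)\,\langle\chi\,(D+b)\rangle.\qquad\square
$$

Let $\mu_k$ and $D_k$ be the values of $\mu$ and $D$ at iteration $k$, and define

$$
Z_k=\frac{D_k}{\mu_k(y^\circ)^3}.
$$

Write $\mathbb E_k$ for expectation conditional on the random variables drawn before iteration $k$.

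**Lemma 3.3.** *Let Assumptions A and B hold. If $H(x_k)-H^*>\varepsilon\Gamma$, then*

$$
Z_k\ge\frac{\varepsilon\Gamma}{5}\qquad\text{and}\qquad\mathbb E_kZ_{k+1}\le\Big(1-\frac1{30000}\Big)Z_k .
$$

*Proof.* We omit the index $k$ on $\mu$ and $D$. By (3.1),

$$
d(y^\circ)\le D+b(y^\circ)\le\frac{2D}{\mu(y^\circ)}\le2Z_k .
$$

Lemma 3.1 gives the first claim. In particular, $D>0$.

For positive weights $w$, put

$$
\Psi(w)=\Big(\sum_yw(y)\Big)\,\min_{\lambda'}\sum_{y,z}w(y)w(z)\,|Q(y,z)-\lambda'| ,
$$

so that $Z_k=\Psi(w)/w(y^\circ)^3$. Let $I(y)$ indicate that $w(y)$ is halved in Step 4, and let $w'=w(1-I/2)$. The numbers

$$
\alpha=\langle I\rangle,\qquad\beta=\langle Ib\rangle/D
$$

lie in $[0,1]$. Taking $\lambda'=\lambda$ in $\Psi(w')$ and using $w'(z)\le w(z)$, we obtain

$$
\frac{\Psi(w')}{\Psi(w)}\le\Big(1-\frac\alpha2\Big)\Big(1-\frac\beta2\Big)\le1-\frac{\alpha+\beta}4 .
$$

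Since $w(y^\circ)^3/w'(y^\circ)^3=1+7I(y^\circ)$, it follows that

$$
\frac{Z_{k+1}}{Z_k}\le1-\frac{\alpha+\beta}4+7I(y^\circ). \tag{3.2}
$$

A standard Cauchy variable satisfies $\mathbb P(|\xi|\ge1)=1/2$ and $\mathbb P(|\xi|\ge t)\le2/(3t)$. By Lemma 2.2, $\mathbb E_kI(y)\ge1/4$ whenever $\chi(y)=1$. Lemma 3.2 then yields

$$
\mathbb E_k(\alpha+\beta)\ge\frac{\langle\chi\,(D+b)\rangle}{4D}\ge\frac1{4(C+2)} .
$$

By Lemmas 2.2 and 3.1,

$$
\mathbb E_kI(y^\circ)\le\mathbb P(|\xi|\ge C/3)^2\le4/C^2 .
$$

Substituting both estimates into (3.2), with $C=1000$, gives

$$
\frac{\mathbb E_kZ_{k+1}}{Z_k}\le1-\frac1{16032}+\frac{28}{10^6}\le1-\frac1{30000}.\qquad\square
$$

**Theorem 3.4.** *Let Assumptions A and B hold. Algorithm 1 uses $3K+1$ products with $M$, and its output $\hat x$ satisfies*

$$
\mathbb P\big(H(\hat x)-H^*>\varepsilon\Gamma\big)\le\frac{5}{\varepsilon\,\pi(y^\circ)^3}\,e^{-K/30000}.
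$$

*In particular, for uniform $\pi$, $O(\log|Y|+\log(2/(\varepsilon\delta)))$ products give error at most $\varepsilon\Gamma$ with probability at least $1-\delta$.*

*Proof.* By (2.2) and (2.3), $|Q(y,z)-H^*|\le\Gamma$ on $Y\times Y$. Hence $Z_0\le\Gamma/\pi(y^\circ)^3$.

Let $\mathcal E_k$ be the event that $H(x_j)-H^*>\varepsilon\Gamma$ for all $j\le k$. It is determined before the random draws of iteration $k$, and $\mathcal E_{k+1}\subset\mathcal E_k$. Lemma 3.3 and induction give

$$
\frac{\varepsilon\Gamma}5\,\mathbb P(\mathcal E_K)\le\mathbb E\big[Z_K1_{\mathcal E_K}\big]\le e^{-K/30000}Z_0.\qquad\square
$$

We now return to sparse recovery.

**Theorem 3.5.** *Let $A$, $h$ and $\tau>0$ be arbitrary, let $1\le s\le n$, and let $\varepsilon,\delta\in(0,1)$. Suppose that (1.1) has an $s$-sparse minimizer $\bar x$ with $\|\bar x\|_1\le R$. Given $\tau,s,R,\varepsilon,\delta$, Algorithm 1 with a suitable set $Y$ finds an $\varepsilon$-solution with probability at least $1-\delta$, using*

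$$
O\Big(s\log\frac{2n}{s\varepsilon}+\log\frac1\delta\Big)
$$

*evaluations of $F$. The implied constant is absolute.*

*The conclusion remains true when $\bar x$ is not sparse, provided that some $s$-sparse $y'$ with $\|y'\|_1\le R$ satisfies $H(y')-H^*\le\varepsilon^2L/1800$.*

*Proof.* It suffices to prove the last statement. Let $Y$ consist of the $s$-sparse vectors of $\ell_1$-norm at most $R$ whose entries are integer multiples of $\varepsilon R/(30s)$. Then

$$
|Y|\le\binom ns\,2^s\binom{\lfloor30s/\varepsilon\rfloor+s}{s}\le\Big(\frac{460\,n}{s\varepsilon}\Big)^s. \tag{3.3}
$$

The optimality conditions give $\|g(\bar x)\|_\infty\le\tau$ and $g(\bar x)^T\bar x=-\tau\|\bar x\|_1$. Hence

$$
\sigma(z)=\sum_i\big(g_i(\bar x)z_i+\tau|z_i|\big),
$$

and the $i$th term lies between $0$ and $2\tau|z_i|$. Also $\|A(z-\bar x)\|\le2aR$ for $z\in Y$. By (2.3), Assumption A holds with $\Gamma=2L$.

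Round the entries of $y'$ toward zero to obtain $y^\circ\in Y$. Then $\sigma(y^\circ)\le\sigma(y')$ and $\|A(y^\circ-y')\|\le\varepsilon aR/30$. Thus

$$
H(y^\circ)-H^*\le2\big(H(y')-H^*\big)+\frac{\varepsilon^2a^2R^2}{900}\le\frac{\varepsilon^2L}{450}=\Big(\frac{\varepsilon/2}{15}\Big)^2\Gamma .
$$

Apply Theorem 3.4 with uniform $\pi$ and with $\varepsilon/2$ in place of $\varepsilon$. Lemma 2.1 and (3.3) give the stated count. □

**Remark 3.6.** Besides three evaluations, each iteration takes $O(n+s|Y|)$ operations. This is polynomial in $n$ and $1/\varepsilon$ for fixed $s$, but exponential in $s$. The output is an average of sparse vectors and need not be sparse itself.

With separate access to $A$ and $A^T$, the dependence on the accuracy disappears.

**Theorem 3.7.** *Suppose that (1.1) has an $s$-sparse minimizer, and let $\delta\in(0,1)$. With a suitable Gaussian matrix $\Pi$, Algorithm 2 returns an exact $s$-sparse minimizer with probability at least $1-\delta$ within*

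$$
O\Big(s^2\log\frac{en}s+s\log\frac1\delta\Big)
$$

*products with $A$ and $A^T$.*

*Proof.* The singular values of a standard Gaussian $p\times r$ matrix, $r\le p$, lie within $\sqrt r+u$ of $\sqrt p$, except with probability at most $2e^{-u^2/2}$ [21, Theorem II.13]. Put

$$
N=\binom ns,\qquad u=\sqrt{2\log(4N^2/\delta)},\qquad p=\big\lceil400(\sqrt{2s}+u)^2\big\rceil .
$$

Let $\Pi$ be a standard Gaussian matrix divided by $0.95\sqrt p$. Take a union bound over the column spans of all pairs of supports. With probability at least $1-\delta/2$,

$$
\|Az\|^2\le\|\Pi Az\|^2\le\tfrac32\|Az\|^2\qquad\text{for all $2s$-sparse }z .
$$

Fix such a $\Pi$. In Step 3, every $s$-sparse $y$ then satisfies

$$
H(y)\le\widehat H(y)\le H(y)+\tfrac14\|A(y-x)\|^2. \tag{3.4}
$$

Since $x$ is optimal on $J$, the test in Step 2 succeeds exactly when $x$ minimizes $H$. If it fails, (2.3) and (3.4) give

$$
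\widehat H(\bar x)\le H^*+\tfrac12\big(H(x)-H^*\big)<H(x). \tag{3.5}
$$

So a set containing the support of $\bar x$ is never removed.

By the left inequality in (3.4), the minimum of $H$ on each surviving set is strictly smaller than its minimum on $J$. Since $J$ is uniform in $\mathcal S$, the expected number of survivors is at most $|\mathcal S|/2$. As $\mathcal S$ never becomes empty, the probability of completing $k$ iterations without stopping is at most $2^{-k}N$. Each iteration uses $s+1$ products. Taking $k=\lceil\log_2(2N/\delta)\rceil$ completes the proof. □

**Remark 3.8.** By (3.4) and (3.5), replacing an $s$-sparse $x$ by an $s$-sparse minimizer of $\widehat H$ halves the objective error at the cost of two products. This is the method of [15] with exhaustive search. Like Algorithm 2, it needs $\Pi A$, which Algorithm 1 does without.

## 4. Lower bounds

In Theorems 4.2 and 4.3, an algorithm knows $m,n,h,\tau,R,s$. It may choose its queries adaptively, and its computation and memory are unrestricted.

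The deterministic bound uses a resisting oracle in the manner of Nemirovsky [22]. The additional difficulty is to keep the minimizer sparse while the entries of $A$ stay polynomially bounded. The following lemma handles this, by a determinant potential similar to the one used in online row sampling [23].

**Lemma 4.1.** *Let subspaces $\{0\}=V_0\subset V_1\subset\cdots\subset\mathbb R^n$ be revealed one at a time. One can choose online nested index sets $I_l$, and vectors $\ell_l$ supported on $I_l$, such that*

$$
|I_l|\le2\dim V_l,\qquad\ell_l-\mathbf 1\perp V_l,\qquad\|\ell_l\|^2\le8n^3 .
$$

*Proof.* For the current subspace $V$ and index set $I$, consider the quadratic form

$$
\kappa(x)=\|x_I\|^2+\frac{\|x\|^2}{8n^2}\qquad(x\in V).
$$

Let $\det\kappa$ be its determinant in an orthonormal basis of $V$. Initially $I$ is empty and $\det\kappa=1$.

Each added dimension multiplies $\det\kappa$ by a Schur complement that is at least $1/(8n^2)$. Whenever some $x\in V$ and some $i$ satisfy $x_i^2>4n\kappa(x)$, we have $i\notin I$, and we add $i$ to $I$. By the matrix determinant lemma, this multiplies $\det\kappa$ by more than $4n$. Since $\det\kappa\le2^{\dim V}$ at all times,

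$$
(4n)^{|I|}\le(16n^2)^{\dim V},
$$

that is, $|I|\le2\dim V$.

When no further index can be added, $\|x\|^2\le4n^2\kappa(x)$ on $V$. Hence $\|x\|^2\le8n^2\|x_I\|^2$ on $V$. The linear functional $x_I\mapsto\mathbf 1^Tx$, $x\in V$, is therefore well defined and has norm at most $\sqrt{8n^3}$. Let $\ell_l$ be the vector that represents it. □

**Theorem 4.2.** *Consider a deterministic algorithm that makes at most $t\le\min\{m-3,\,n/4-2\}$ queries, each of which is a product with $A$, a product with $A^T$, or an evaluation of $F$. There is an instance of (1.1) with $R=1$ and a unique minimizer, which is $1$-sparse, on which its output satisfies*

$$
H(\hat x)-H^*>\frac{L}{10n^5}.
$$

*Proof.* Let $\tau=1/n$, let $h=u_0$ be a unit vector, and put $c_0=\mathbf 1$ and $\ell_0=0$. We construct

$$
A=\sum_{l\ge0}u_lc_l^T
$$

term by term, with orthonormal vectors $u_l\in\mathbb R^m$.

Call $x$ a *right query* if the algorithm asks for $Ax$, or for $F(\psi)$ with $\psi^+-\psi^-=x$. At the $l$th right query, let $V_l$ be the span of all right queries so far. Take $\ell_l$ from Lemma 4.1 and set

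$$
c_l=\ell_l-\ell_{l-1},
$$

so that $c_l\perp V_{l-1}$. Choose $u_l$ orthogonal to $u_0,\dots,u_{l-1}$ and to all vectors submitted so far to $A^T$. Answer every query with the current partial sum. By these orthogonality relations, later terms change none of the earlier answers.

Treat $\hat x$ as one more right query, with index $r\le t+1$. Let $P$ be the orthogonal projector onto $V_r$. Since $\operatorname{tr}P\le r$, at most $2r$ indices satisfy $P_{jj}\ge1/2$. As $|I_r|\le2r$ and $4r<n$, some $j\notin I_r$ has $P_{jj}<1/2$. With $e_j$ the $j$th coordinate vector, define

$$
\ell_{r+1}=\mathbf 1-\frac{e_j-Pe_j}{1-P_{jj}} .
$$

Its $j$th entry is zero. All its other entries lie in $(0,2)$, because

$$
P_{ij}^2\le P_{jj}(1-P_{jj})<(1-P_{jj})^2\qquad(i\ne j).
$$

Also $\ell_{r+1}-\mathbf 1\perp V_r$. Add a last term to $A$, with $c_{r+1}=\ell_{r+1}-\ell_r$ and with $u_{r+1}$ chosen as before. Each $u_l$ must be orthogonal to at most $t+2<m$ vectors, so all these choices are possible.

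For the resulting matrix,

$$
H(x)=\tfrac12(\mathbf 1^Tx-1)^2+\tfrac12\sum_{l=1}^{r+1}(c_l^Tx)^2+\tau\|x\|_1\ \ge\ \tau-\frac{\tau^2}2 .
$$

Equality holds exactly when $x\ge0$, $\mathbf 1^Tx=1-\tau$, and $c_l^Tx=0$ for all $l\ge1$. The vector $(1-\tau)e_j$ meets these conditions, since every $\ell_l$ vanishes at $j$. Conversely, the conditions imply $\ell_{r+1}^Tx=0$, which forces $x$ to be a multiple of $e_j$. Thus $(1-\tau)e_j$ is the unique minimizer.

Since $\hat x\in V_r$, we have $\sum_{l=1}^rc_l^T\hat x=\ell_r^T\hat x=\mathbf 1^T\hat x$. So the $r+1$ numbers

$$
1-\mathbf 1^T\hat x,\quad c_1^T\hat x,\quad\dots,\quad c_r^T\hat x
$$

sum to one. By the Cauchy–Schwarz inequality, $H(\hat x)\ge1/(2(r+1))\ge2/n$, whereas $H^*<1/n$. Finally,

$$
a^2\le\sum_l\|c_l\|^2\le n+32(r+1)n^3\le n+8n^4,
$$

so $L\le10n^4$. □

The next theorem shows that the linear dependence on $s$ in Theorem 3.5 is necessary. It uses a square Gaussian matrix, following Braverman et al. [17], who proved a lower bound of nearly the same order for linear systems. We give a direct argument suited to (1.3).

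**Theorem 4.3.** *Let $2\le s\le\min\{m,n\}$ and $\varepsilon\le(10s)^{-10}$. Suppose that a randomized algorithm uses at most $t$ products with $A$ and $A^T$, and returns an $\varepsilon$-solution with probability at least $1/2$ on every instance that has an $s$-sparse minimizer of $\ell_1$-norm at most the given bound $R$. Then $t\ge s-1$.*

*Proof.* Suppose that $t\le s-2$. Let $G\in\mathbb R^{s\times s}$ and $h\in\mathbb R^s$ have independent standard normal entries. Pad them with zeros to obtain an instance of (1.1). Only the first $s$ coordinates of the queries and of the output matter. We first show that, for $0<\rho\le1$,

$$
\mathbb P(\|G\hat x-h\|\le\rho)\le3s^2\rho. \tag{4.1}
$$

Condition on $h$, on the random choices of the algorithm, and on all answers. Let $V$ and $U$ be the spans of the vectors submitted to $G$ and to $G^T$. Each query reveals only linear functions of $G$ that are determined by the earlier answers. By induction, the block of $G$ from $V^\perp$ to $U^\perp$ is conditionally still standard Gaussian.

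The space $V+G^TU+\operatorname{span}\{\hat x\}$ is known and has dimension at most $t+1<s$. Choose a unit vector $z$ orthogonal to it. Then $Gz$ is conditionally a standard Gaussian vector in $U^\perp$, independent of $G_0=G(I-zz^T)$.

Condition also on $G_0$, and choose a unit vector $\nu$ with $\nu^TG_0=0$. The event in (4.1) is now determined, because $G\hat x=G_0\hat x$. On this event, $|\nu^Th|\le\rho$. Moreover, $\|G^T\nu\|=|\nu^TGz|$, and $\nu^TGz$ is centered normal with variance at most one. Hence $\|G^T\nu\|\le\rho$ with conditional probability at least $\rho/3$.

If both inequalities hold, choose $i$ with $|\nu_i|\ge s^{-1/2}$. Row $i$ of the $s\times(s+1)$ matrix $[G,h]$ is then within $\sqrt{2s}\,\rho$ of the span of the other rows. For each fixed row, the square of this distance is unconditionally chi-squared with two degrees of freedom. A union bound over the rows gives

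$$
\frac\rho3\,\mathbb P(\|G\hat x-h\|\le\rho)\le s\cdot s\rho^2,
$$

which proves (4.1).

Now take $\rho=1/(30s^2)$, $R=100s^2$ and $\tau=\rho^2/(4R)$. Each coordinate of $G^{-1}h$ is standard Cauchy, and $\mathbb E\|G\|_F^2=s^2$. Therefore, with probability at least $0.98$,

$$
\|G^{-1}h\|_1\le R\qquad\text{and}\qquad a^2\le100s^2 .
$$

On this event, $\tau\|\bar x\|_1\le H^*\le\tau R$. The minimizer is supported on the first $s$ coordinates, so the instance is admissible. Also $L\le2\cdot10^6s^6$, which gives $\varepsilon L\le\rho^2/4$. Any $\varepsilon$-solution thus satisfies

$$
\tfrac12\|G\hat x-h\|^2\le H^*+\varepsilon L\le\tfrac12\rho^2 .
$$

By hypothesis this happens with probability at least $0.49$, while (4.1) bounds the probability by $0.1$. This is a contradiction. □

Finally, smoothness and convexity alone do not suffice for Theorem 3.4. In the next result, the $n$ vertices of a simplex contain a minimizer, yet linearly many gradients are needed. The proof uses local smoothing of a maximum of affine functions, as in [24].

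**Proposition 4.4.** *Let $n\ge40$. Consider a randomized algorithm that makes $t\le n/10-1$ queries for values and gradients and returns a point of the unit simplex. There is a convex, $1$-Lipschitz function $f$, with $n^4$-Lipschitz gradient, whose minimum on the simplex is attained at a vertex, and for which the objective error of the output is at least $1/(2n)$ with probability at least $3/4$.*

*Proof.* Let $\omega_1,\dots,\omega_n$ be independent exponential variables with mean $n^{-2}$, and put $\eta=n^{-4}$. For $0\le j\le n$, define

$$
p_j(x)=\max\Big\{0,\max_{1\le i\le n,\ i\ne j}(x_i-\omega_i)\Big\},\qquad f_j(x)=\min_y\Big\{p_j(y)+\frac{\|y-x\|^2}{2\eta}\Big\}.
$$

Each $f_j$ has the stated regularity. The minimizing $y$ lies within $\eta$ of $x$, and $\max\{0,p_j-\eta\}\le f_j\le p_j$. In particular, $f_j(e_j)=0$ for $j\ge1$.

Run the algorithm on $f_0$, and count its output as a query. At each query $x$, expose the unexposed index with the largest value of $x_i-\omega_i$. Also expose every unexposed index whose value is within $3\eta$ of that one. The remaining pieces are inactive within distance $\eta$ of $x$, so the exposed offsets determine the answer.

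Given the exposure history, the unexposed offsets are independent exponential variables conditioned to exceed known numbers. Their hazard rates are at most $n^2$. Each query therefore exposes at most $1+3\eta n^3\le2$ indices in expectation.

Choose $j\in\{1,\dots,n\}$ uniformly and independently. It is exposed with probability at most $2(t+1)/n\le1/5$. If it is not exposed, the runs on $f_j$ and $f_0$ coincide, and

$$
f_j(\hat x)=f_0(\hat x)\ge\frac1n-\max_i\omega_i-\eta .
$$

Moreover, $\mathbb P(\max_i\omega_i>1/(4n))\le ne^{-n/4}<0.01$. Hence $f_j(\hat x)\ge1/(2n)$ with probability greater than $3/4$. By averaging, some fixed $j$ and $\omega$ have the required property. □

## 5. Conclusions

If problem (1.1) has an $s$-sparse minimizer with a known $\ell_1$-bound, then $O(s\log(2n/(s\varepsilon)))$ randomized evaluations of $F$ give an $\varepsilon$-solution, with no condition on the matrix. At sufficiently small inverse-polynomial accuracy and for $s\le m\le n/4$, this is optimal up to the logarithm, while deterministic algorithms need almost as many queries as the matrix has rows. In that regime, no deterministic choice of CG parameter, restart rule or line search gives a worst-case evaluation bound that is polynomial in $s$ and $\log n$.

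Two questions remain open here. The first is whether a number of evaluations polynomial in $s$ and $\log(n/\varepsilon)$ can be achieved with polynomial work when $s$ grows. The second is whether the exact termination of Theorem 3.7 is possible with nearly $s$ products, or with evaluations of $F$ alone.
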